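# On the best orthonormal basis for affine sparse classes and the superiority of deep learning to series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayakawa and Suzuki proved that deep learning outperforms linear estimators on classes built from a few affine copies of a pattern. For step patterns on an interval, however, the Haar basis is essentially as effective as deep learning. We ask whether a well-chosen basis can also close the gap in dimension $d\ge2$. For every piecewise constant pattern with polyhedral pieces, including the tensor Haar wavelet, we show that the affine class lies in a weak $\ell^p$ ball of some orthonormal basis if and only if $p\ge1-1/d$. We also determine, up to log factors, the minimax rate of nonlinear series estimators over all choices of basis. It is $n^{-4/5}$ for $d=2$, and $n^{-m/(2m-1)}$ with $m=\lceil d/2\rceil$ for $d\ge3$, whereas deep learning nearly attains $n^{-1}$. In even dimensions, attaining the series rate requires a basis that changes with the sample size. Finally, we show that series estimators are polynomially suboptimal on the affine wavelet classes of Hayakawa and Suzuki.

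## 1 Introduction

Comparisons between deep learning and classical regression usually take linear estimators as the competitor. The classical response to sparsity is nonlinear: expand the data in a suitable basis and threshold the coefficients. This paper determines how far that procedure can go on affine copies of a pattern when the basis is chosen in the best possible way.

### 1.1 Nonparametric regression and series estimators

Let $\Omega=[0,1]^d$. We observe
$$Y_i=f^\circ(X_i)+\sigma W_i,\qquad i=1,\dots,n,$$
where $\sigma>0$, the $X_i$ are uniform on $\Omega$, the $W_i$ are standard Gaussian, and all these variables are independent. The risk is $R(\hat f,f^\circ)=\mathrm E\|\hat f-f^\circ\|_{L^2}^2$.

Hayakawa and Suzuki (2020) describe sparsity in two ways. Their class $\mathcal I^0_\Phi$ consists of sums $\sum_{i\le n_s}c_i\varphi_i(A_i\cdot-b_i)$ of a bounded number of affine copies of patterns $\varphi_i\in\Phi$. Their class $\mathcal I^p_e$ consists of functions whose coefficients in an orthonormal set $e$ satisfy a weak $\ell^p$ bound and a tail bound. They regard the first class as the extreme case $p=0$. This suggests the following question.

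> For which $p$ is $\mathcal I^0_\Phi$ actually contained in some $\mathcal I^p_e$, and how well can it be estimated coefficient by coefficient?

For step patterns with $d=1$, the Haar basis works for every $p>0$, because each level $k$ has $\mathrm O(1)$ nonzero coefficients, each of size $\mathrm O(2^{-k/2})$. Table 1 gives the statistical answer for $d\ge2$. We write
$$r_2=\frac45,\qquad r_d=\frac{\lceil d/2\rceil}{2\lceil d/2\rceil-1}\quad(d\ge3).$$

**Table 1.** The best exponent $r$ in the rate $n^{-r}$ on $\mathcal I^0_\Phi$, for polyhedral patterns.

| | $d=2$ | $3$ | $4$ | $5$ | $6$ | General $d$ | Reference |
|---|---|---|---|---|---|---|---|
| Deep learning | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ | Hayakawa and Suzuki (2020) |
| Series estimators, basis chosen for each $n$ | $4/5$ | $2/3$ | $2/3$ | $3/5$ | $3/5$ | $r_d$ | Theorem 5.4 |
| Ideal risk, one basis for all $n$ | $3/4$ | $2/3$ | $5/8$ | $3/5$ | $7/12$ | $\frac{d+1}{2d}$ | Corollary 4.4, Theorem 5.3 |

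### 1.2 Related work on sparse representations

Schmidt-Hieber (2020) and Imaizumi and Fukumizu (2022) compare deep learning with particular wavelet or curvelet estimators. Elbrächter and Petersen (2026) construct classes on which networks approximate faster than every normalized dictionary with a lower Riesz bound. We study existing classes and obtain sharp exponents.

The standard lower bounds valid for every basis embed large hypercubes in the target class (Donoho, 1993, 2001). This method gives no polynomial lower bound on the number of terms for $\mathcal I^0_\Phi$, whose $\varepsilon$-entropy is $\mathrm O(\log(1/\varepsilon))$. Kashin (2002) treats arbitrary orthonormal systems for the infinite-dimensional family of all planar convex sets.

For piecewise smooth boundaries, curvelets give squared $N$-term error $N^{-2}$ in the plane (Candès and Donoho, 2004), and shearlets give $N^{-1}$ in three dimensions (Kutyniok et al., 2012), up to logarithms. Our frames are variants of the $\alpha$-curvelets of Grohs et al. (2016). Schäfer (2016) showed that longer frame elements improve the rate for a straight edge. Corners work against long elements. For polytopes we find that the best rate in any one orthonormal basis is $N^{-(d+1)/(d-1)}$, which is $N^{-3}$ for polygons and $N^{-2}$ in three dimensions.

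Our lower bound is inspired by the uncertainty principles of Donoho and Huo (2001) and Elad and Bruckstein (2002). Those concern one signal in two bases, whereas ours concerns two families of signals in one arbitrary frame. The upper bound adapts the repeated use of the divergence theorem familiar from Fourier transforms of polytopes (Brandolini et al., 1997).

### 1.3 Contribution of this paper

- For polyhedral patterns, we prove that $\mathcal I^0_\Phi$ is contained in some $\mathcal I^p_e$ exactly when $p\ge1-1/d$.
- We determine the minimax rate of series estimators on $\mathcal I^0_\Phi$ up to log factors. Letting the basis depend on $n$ improves the exponent of the ideal risk exactly when $d$ is even.
- For the affine wavelet classes $\mathcal K^p_\Psi$, we prove a polynomial gap between deep learning and every series estimator, in the range of parameters where the class is bounded and sparsity is a real restriction.

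Section 2 relates series estimators to the ideal risk. Section 3 proves an uncertainty principle, and Section 4 derives the lower bounds from it. Section 5 constructs the optimal bases, and Section 6 discusses the limitations. Technical lemmas are proved in the appendix.

### 1.4 Notation

- We assume $d\ge2$. Functions on $\Omega$ are extended by zero.
- We put $\|a\|_{w\ell^p}=\sup_i i^{1/p}|a|_{(i)}$, where $|a|_{(i)}$ is the $i$-th largest absolute entry of $a$.
- We put $\Delta_ug=g(\cdot+u)-g$ and $\mathcal Fg(\xi)=\int g(x)e^{-2\pi i x\cdot\xi}\,dx$.
- Constants in $\lesssim$ may depend on $d$, $\sigma$ and the target class, but not on $n$, the scale, or the frame.

## 2 General theory of series estimators

### 2.1 General settings

**Definition 2.1.** A *series estimator* has the form
$$\hat f=\sum_j\eta_j(Z_j;X_1,\dots,X_n)\,e_j,\qquad Z_j=\frac1n\sum_{i=1}^nY_ie_j(X_i).$$
Here the $\eta_j$ are arbitrary measurable functions, and $(e_j)$ is a deterministic orthonormal set in $L^2(\Omega)$ with $\|e_j\|_{L^4}^4\le n$. Both may depend on $n$ and on the target class.

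The moment condition excludes basis functions too narrow to be seen by the sample. For a Haar function, it says that the support has volume at least $1/n$.

A *Parseval frame* is a sequence $e=(e_j)$ with $\sum_j\langle f,e_j\rangle^2=\|f\|_{L^2}^2$ for all $f\in L^2(\Omega)$. Its elements have norm at most one.

**Definition 2.2** (Donoho and Johnstone, 1994). The *ideal risk* in $e$ is
$$\mathcal R_e(f,\varepsilon)=\sum_j\min\{\langle f,e_j\rangle^2,\varepsilon^2\},\qquad \mathcal R_e(\mathcal G,\varepsilon)=\sup_{f\in\mathcal G}\mathcal R_e(f,\varepsilon).$$

Its square root is subadditive in $f$. For $c\neq0$ and $K\ge1$, it satisfies
$$\mathcal R_e(cf,|c|\varepsilon)=c^2\mathcal R_e(f,\varepsilon),\qquad \mathcal R_e(f,\varepsilon)\le\mathcal R_e(f,K\varepsilon)\le K^2\mathcal R_e(f,\varepsilon). \tag{1}$$
We also have
$$\mathcal R_e(f,\varepsilon)=\int_0^\varepsilon2t\,\#\{j:|\langle f,e_j\rangle|>t\}\,dt. \tag{2}$$
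In particular, a $w\ell^p$ bound with $p<2$ implies $\mathcal R_e(f,\varepsilon)\lesssim\varepsilon^{2-p}$.

### 2.2 Relationships between ideal risk and estimation error

The following two lemmas transfer bounds on the ideal risk to regression with random design. They are proved in Sections A.1 and A.2.

**Lemma 2.3.** *Suppose $\mathcal G$ is bounded in $L^\infty$ and $t\mathcal G\subset\mathcal G$ for $|t|\le1$. Let $\hat f$ be a series estimator, and let $e$ be any orthonormal basis containing its orthonormal set. Then*
$$\sup_{f\in\mathcal G}R(\hat f,f)\gtrsim\mathcal R_e(\mathcal G,n^{-1/2}).$$

**Lemma 2.4.** *Suppose $\mathcal G$ is bounded in $L^\infty$ and compact in $L^2$. Let $\gamma$ be a Parseval frame, and let $J$ be a set of $n^{\mathrm O(1)}$ indices for which $\|\gamma_j\|_{L^\infty}^2\le n/100$. For large $n$, some series estimator satisfies*
$$\sup_{f\in\mathcal G}R(\hat f,f)\lesssim(\log n)^2\,\mathcal R_\gamma(\mathcal G,n^{-1/2})+\sup_{f\in\mathcal G}\sum_{j\notin J}\langle f,\gamma_j\rangle^2+\frac1n .$$

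## 3 An uncertainty principle for affine copies

### 3.1 Two random functions in one frame

Suppose two families of functions occupy a common subspace, but every member of one is nearly orthogonal to every member of the other. The next lemma shows that no frame makes both families sparse.

**Lemma 3.1.** *Let $G,H$ be independent random elements of the unit ball of $L^2(\Omega)$. Suppose that $|\langle G,H\rangle|\le t_1t_2$ almost surely, and that $\mathrm E\langle G,u\rangle^2\le\Lambda$ and $\mathrm E\langle H,u\rangle^2\le\Lambda$ for all unit vectors $u$. Then every Parseval frame $e$ satisfies*
$$\mathrm E\langle G,H\rangle^2\le3\Lambda\max\{\tau_1,\tau_2\},\qquad \tau_1^2=\mathrm E\mathcal R_e(G,t_1),\quad\tau_2^2=\mathrm E\mathcal R_e(H,t_2).$$

*Proof.* Write $\langle G,e_j\rangle=G_j=G_j'+G_j''$ with $G'_j=G_j1_{\{|G_j|>t_1\}}$. Split $H_j$ in the same way at level $t_2$. Then
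$$\langle G,H\rangle=\sum_jG_j''H_j+\sum_jG_j'H_j''+\sum_jG_j'H_j'. \tag{3}$$
We multiply (3) by $\langle G,H\rangle$ and take expectations.

For a scalar function $a$ of $G$, duality gives $\|\mathrm E[aG]\|^2\le\Lambda\mathrm Ea^2$, and likewise for $H$. Hence, for sequences $a=a(G)$ and $b=b(H)$,
$$\mathrm E\Big[\langle G,H\rangle\sum_ja_jb_j\Big]=\sum_j\big\langle\mathrm E[a_jG],\mathrm E[b_jH]\big\rangle\le\Lambda\big(\mathrm E\|a\|_{\ell^2}^2\,\mathrm E\|b\|_{\ell^2}^2\big)^{1/2}.$$
The first two sums in (3) therefore contribute at most $\Lambda(\tau_1+\tau_2)$.

The third contributes at most $t_1t_2\sum_j\mathrm E|G_j'|\,\mathrm E|H_j'|$. We have
$$\sum_j(\mathrm E|G_j'|)^2\le\sum_j\mathrm P(|G_j|>t_1)\,\mathrm EG_j^2\le\Lambda\tau_1^2/t_1^2,$$
and similarly for $H$. Thus this contribution is at most $\Lambda\tau_1\tau_2$. Since $\tau_1,\tau_2\le1$, the claim follows. ∎

### 3.2 Averaging over affine transformations

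Fix $\rho>0$, and call a matrix $A$ *admissible* if $A^{-1}$ lies in the Frobenius ball of radius $\rho$ about $I/8$. We always take $\rho$ so small that the absolute row sums of $A$ are at most $9$ and
$$A^{-1}[-\tfrac14,\tfrac54]^d\subset[-\tfrac1{16},\tfrac3{16}]^d. \tag{4}$$
Put $g^{A,z}(x)=g(A(x-z))$ and
$$\overline{\mathcal R}_e(g,t)=\mathrm E\,\mathcal R_e(g^{A,z},t),$$
where $A^{-1}$ is uniform on that ball and $z$ is independent and uniform on $[\frac14,\frac34]^d$.

**Definition 3.2.** Let $(g_\delta)$ be a family bounded in $L^2$ and supported in $[-\frac18,\frac98]^d$, indexed by positive numbers $\delta$ accumulating at $0$. It is *active at* $\nu\in\mathbb R^d\setminus\{0\}$ if, for every $r>0$,
$$\liminf_{\delta\to0}\int_{|\delta\xi-\nu|<r}|\mathcal Fg_\delta(\xi)|^2\,d\xi>0 .$$

**Theorem 3.3.** *Let $(g_\delta)$ and $(h_\delta)$ be active at the same $\nu$. Suppose that $|\langle g_\delta^{A,z},h_\delta^{A',z'}\rangle|\lesssim\mu_\delta$ for all admissible $A,A'$ and all $z,z'$. Then there is $c>0$ such that*
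$$\overline{\mathcal R}_e(g_\delta,t_1)+\overline{\mathcal R}_e(h_\delta,t_2)\ge c$$
*for every Parseval frame $e$, every $\delta<c$, and all $t_1,t_2>0$ with $t_1t_2\ge\mu_\delta$.*

*Proof.* Let $v=\nu/(2|\nu|^2)$, $\tilde g=\Delta_{\delta v}^dg_\delta$ and $\tilde h=\Delta^d_{\delta v}h_\delta$. The multiplier of $\Delta^d_{\delta v}$ is $\mathrm O(\min\{1,\delta|\xi|\}^d)$, and it has modulus at least one when $\delta\xi$ is near $\nu$.

Let $G=\tilde g^{A,z}$ and $H=\tilde h^{A',z'}$ be independent, with $A,A'$ distributed as above and $z,z'$ uniform on $[0.3,0.7]^d$. For small $\delta$, both are supported in $\Omega$. Subadditivity gives $\mathrm E\mathcal R_e(G,t_1)\lesssim\overline{\mathcal R}_e(g_\delta,t_1)$, and similarly for $H$. Also $|\langle G,H\rangle|\lesssim\mu_\delta$.

Put $P_g(\xi)=\mathrm E|\mathcal F\tilde g(A^{-\top}\xi)|^2$, and define $P_h$ likewise. We can write $A^{-\top}\xi=\xi/8+|\xi|\zeta$, where $|\zeta|\le\rho$ and the law of $\zeta$ does not depend on $\xi$. This law has a bounded density, which is bounded below near zero. It follows that
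$$P_g(\xi)\lesssim|\xi|^{-d}\min\{1,\delta|\xi|\}^{2d}\le\delta^d .$$
For a small fixed $r$ and $|\delta\xi/8-\nu|<r$, the density of $A^{-\top}\xi$ is $\gtrsim\delta^d$ on $\{\eta:|\delta\eta-\nu|<r\}$. Activity therefore gives $P_g(\xi)\gtrsim\delta^d$ for these $\xi$. Both bounds also hold for $P_h$.

Extending the integration over $z$ to $\mathbb R^d$ and using Plancherel's theorem, we get
$$\mathrm E\langle G,u\rangle^2\lesssim\int P_g\,|\mathcal Fu|^2\lesssim\delta^d\|u\|^2,$$
and the same for $H$. By (4), $\langle G,H\rangle$ vanishes unless $z-z'\in[-\frac14,\frac14]^d$, and the density of $z-z'$ is bounded below on that cube. Plancherel's theorem now gives
$$\mathrm E\langle G,H\rangle^2\gtrsim\int P_gP_h\gtrsim\delta^d .$$
Divide $G$ and $H$ by a large constant and apply Lemma 3.1 with $\Lambda\asymp\delta^d$. ∎

## 4 Suboptimality of series estimators on sparse classes

### 4.1 The $\ell^0$-bounded affine class

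**Definition 4.1.** A *polyhedral pattern* is a finite linear combination of indicators of convex polytopes in $\Omega$, with $L^2$ norm one. Let $\Phi$ be a finite nonempty set of such patterns. Following Hayakawa and Suzuki (2020), put
$$\mathcal I^0_\Phi=\Big\{\sum_{i=1}^{n_s}c_i\varphi_i(A_i\cdot-b_i)\Big|_\Omega\ :\ |\det A_i|^{-1},\ \|A_i\|_\infty,\ \|b_i\|_\infty,\ |c_i|\le C,\ \ \varphi_i\in\Phi\Big\},$$
where $\|\cdot\|_\infty$ is the largest absolute entry. We fix $n_s\ge1$ and $C\ge10$, so that a pattern has room to move inside $\Omega$.

The parametrization is Hölder continuous of order $1/2$ into $L^2$. Thus the class is compact and has polynomial covering numbers. It is also bounded in $L^\infty$.

Finite differences of a pattern isolate its faces of any given codimension. This is the content of the next lemma, proved in Section A.3.

**Lemma 4.2.** *Let $\varphi$ be a polyhedral pattern and $1\le m\le d$. There are vectors $u_1,\dots,u_l$ and a finite family of affine subspaces of codimension $m$ such that, for small $\delta$, the function*
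$$g_{m,\delta}=\delta^{-m/2}\Delta_{\delta u_1}\cdots\Delta_{\delta u_l}\varphi$$
*is supported within distance $\mathrm O(\delta)$ of their union. For the direction $V_m$ of one of these subspaces, $(g_{m,\delta})$ is active at every nonzero $\nu\perp V_m$.*

**Theorem 4.3.** *Let $(m_1,m_2)$ be $(1,d)$ or $(\lceil d/2\rceil,\lceil d/2\rceil)$. There is $c>0$ such that*
$$\delta^{-m_1}\mathcal R_e(\mathcal I^0_\Phi,\varepsilon_1)+\delta^{-m_2}\mathcal R_e(\mathcal I^0_\Phi,\varepsilon_2)\ge c$$
*for every Parseval frame $e$, every $\delta<c$, and all $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1\varepsilon_2\ge\delta^{m_1+m_2-1}$.*

*Proof.* Fix $\varphi\in\Phi$. Let $V'$ and $V''$ range over the directions of the subspaces given by Lemma 4.2 for $m_1$ and $m_2$. We first find a matrix $Q$ arbitrarily close to $I$ such that
$$V_{m_1}+QV_{m_2}\ne\mathbb R^d,\qquad\dim(V'\cap QV'')\le d+1-m_1-m_2\quad\text{for all }V',V''. \tag{5}$$
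A generic $Q_0$ makes all the intersections trivial. If $m_1+m_2=d+1$, take $Q=Q_0$. Otherwise $m_1=m_2=d/2$. In that case choose a unit vector $v\in V_{m_1}$ and take $Q=Q_0+(v-Q_0v)v^\top$. Then $Qv=v$, which gives the first condition. The second holds because $Q-Q_0$ has rank at most one.

Let $g_\delta=g_{m_1,\delta}$ and $h_\delta=g_{m_2,\delta}\circ Q^{-1}$. Both are active at any nonzero $\nu\perp V_{m_1}+QV_{m_2}$.

By (5), for each pair $V',V''$ there are $m_1+m_2-1$ independent linear forms, each vanishing on $V'$ or on $QV''$. If $\rho$ is small, these forms remain uniformly independent after composition with admissible matrices. The supports of $g_\delta^{A,z}$ and $h_\delta^{A',z'}$ therefore meet in volume $\mathrm O(\delta^{m_1+m_2-1})$. Since $\|g_{m,\delta}\|_{L^\infty}\lesssim\delta^{-m/2}$, Theorem 3.3 applies with
$$\mu_\delta=\delta^{(m_1+m_2)/2-1},\qquad t_i=\varepsilon_i\delta^{-m_i/2}.$$

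Finally, for $z\in[\frac14,\frac34]^d$, the functions $\delta^{m_1/2}g_\delta^{A,z}$ and $\delta^{m_2/2}h_\delta^{A,z}$ are sums of a bounded number of members of $\mathcal I^0_\Phi$. Subadditivity and (1) give the conclusion. ∎

**Corollary 4.4.** *For large $n$, every Parseval frame satisfies $\mathcal R_e(\mathcal I^0_\Phi,n^{-1/2})\gtrsim n^{-r_d}$. Moreover, every fixed Parseval frame satisfies*
$$\limsup_{n\to\infty}\ n^{(d+1)/(2d)}\,\mathcal R_e(\mathcal I^0_\Phi,n^{-1/2})>0 . \tag{6}$$

*Proof.* For $d\ge3$, take $m_1=m_2=m=\lceil d/2\rceil$, $\varepsilon_1=\varepsilon_2=n^{-1/2}$ and $\delta=n^{-1/(2m-1)}$.

For $d=2$, take $(m_1,m_2)=(1,2)$, $\delta=n^{-2/5}$, $\varepsilon_2=n^{-1/2}$ and $\varepsilon_1=\delta^{-1/2}\varepsilon_2$. By (1), both terms in Theorem 4.3 are at most $\delta^{-2}\mathcal R_e(\mathcal I^0_\Phi,n^{-1/2})$.

For (6), take $(m_1,m_2)=(1,d)$ and $\varepsilon_i=\delta^{m_id/(d+1)}$. Then $\varepsilon_1\varepsilon_2=\delta^d$ and $\delta^{m_i}=\varepsilon_i^{(d+1)/d}$. Let $\delta\to0$ and use (1). ∎

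### 4.2 Affine classes with sparse wavelet coefficients

We recall the second affine class of Hayakawa and Suzuki (2020). A *wavelet* is a product $\psi=\psi^{(1)}\otimes\dots\otimes\psi^{(d)}$ of functions on $[0,1]$ such that, for each $i$, the functions $2^{k/2}\psi^{(i)}(2^k\cdot-\ell)$ with $k\ge0$ and $0\le\ell<2^k$ are orthonormal. Their tensor products are denoted by $\psi_{k,\ell}$, with $k,\ell\in\mathbb Z^d$.

**Definition 4.5.** Let $0<p<2$ and $\alpha=1/p-1/2$. The class $\mathcal J^p_\psi$ consists of the sums $\sum a_{k,\ell}\psi_{k,\ell}$ with
$$\|a\|_{w\ell^p}\le C_1,\qquad\sum_{\max_ik_i\ge s}a_{k,\ell}^2\le C_22^{-\beta s}\quad(s=0,1,\dots).$$
The class $\mathcal K^p_\Psi$ consists of the sums $\sum_{i\le n_s}f_i(A_i\cdot-b_i)$, where $f_i\in\mathcal J^p_{\psi_i}$, $\psi_i\in\Psi$, and $A_i,b_i$ are as in Definition 4.1.

**Theorem 4.6.** *Let $\Psi$ be a finite nonempty set of bounded wavelets, and let $d<\beta<2d\alpha$. For large $n$,*
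$$\inf_{\hat f:\,\mathrm{series}}\ \sup_{f\in\mathcal K^p_\Psi}R(\hat f,f)\gtrsim n^{-1/(1+\kappa)},\qquad\kappa=\min\Big\{\frac1{2\alpha}+\frac{d-1}{2\beta},\ \frac1{4\alpha}+\frac d{2\beta}\Big\}>\frac1{2\alpha}.$$

*Proof.* The class is bounded in $L^\infty$, because $\sum_k2^{(k_1+\dots+k_d-\beta\max_ik_i)/2}<\infty$ for $\beta>d$. By Lemma 2.3, it suffices to bound the ideal risk from below.

Fix $\psi\in\Psi$ and $\delta=2^{-s}$. Let $q$ be the largest power of two not exceeding $\delta^{-\beta/(2\alpha)}$, and put
$$q'=\min\{q,\delta^{-1}\},\quad N=(qq'\delta^{1-d})^{1/2},\quad\mathcal E=\min\{C_1^2,C_2\}\,\delta^\beta,\quad\varepsilon^2=\mathcal E/N .$$
Then $q,N\le\delta^{-d}$ and $\varepsilon^2\asymp\mathcal E^{1+\kappa}$. A combination of at most $q$ wavelets with $\max_ik_i=s$ belongs to $\mathcal J^p_\psi$ if its coefficients have equal moduli and its squared norm is $\mathcal E$. Write $\mathcal R^*=\mathcal R_e(\mathcal K^p_\Psi,\varepsilon)$.

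*Step 1: two families.* Define
$$g_\delta=q'^{-1/2}\sum_{0\le\ell<q'}\psi_{(0,\dots,0,s),(0,\dots,0,\ell)},\qquad h_\delta=\delta^{-d/2}\psi(\cdot/\delta).$$
Orthogonality prevents $\psi^{(d)}$ from being constant, so $\mathcal F\psi^{(d)}(l)\ne0$ for some integer $l\ne0$. Let $\psi'$ be the product of the first $d-1$ factors, and let $F_{q'}$ be the Fejér kernel. Then
$$|\mathcal Fg_\delta(\xi)|^2=|\mathcal F\psi'(\xi_1,\dots,\xi_{d-1})|^2\ \delta\,|\mathcal F\psi^{(d)}(\delta\xi_d)|^2F_{q'}(\delta\xi_d).$$
Since $q'\to\infty$, the family $(g_\delta)$ is active at $(0,\dots,0,l)$. So is $(h_\delta)$, because $\mathcal F\psi$ is analytic and nonzero. Bounding inner products by $\|g_\delta\|_{L^\infty}\|h_\delta\|_{L^1}$, we may take $\mu_\delta=(q'\delta)^{-1/2}\delta^{d/2}=\sqrt q/N$. Theorem 3.3 gives
$$\overline{\mathcal R}_e(g_\delta,N^{-1/2})+\overline{\mathcal R}_e(h_\delta,\sqrt{q/N})\ge c. \tag{7}$$
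The first term is at most $\mathcal R^*/\mathcal E$, by (1).

*Step 2: an inequality for sums.* Let $B_1,\dots,B_q$ be independent symmetric variables, and put $U=\sum_b\min\{B_b^2,\varepsilon^2\}$. If $\mathrm EU\le\varepsilon^2$, then
$$\mathrm E\min\Big\{\Big(\sum_bB_b\Big)^2,\varepsilon^2\Big\}\ge\frac1{24}\mathrm E\min\{U,\varepsilon^2\}\ge\frac1{48}\mathrm EU. \tag{8}$$
The first step is the Paley–Zygmund inequality conditional on the $|B_b|$. The second uses $\min\{U,\varepsilon^2\}\ge U-U^2/(4\varepsilon^2)$ and $\mathrm EU^2\le2\varepsilon^2\mathrm EU$.

*Step 3: the second term of (7).* Fix an admissible $A$ and $z\in[\frac1{16},\frac{13}{16}]^d$. The $\delta^{-d}$ functions $u_\ell=\psi_{(s,\dots,s),\ell}^{A,z}$ are supported in $\Omega$, are orthogonal, and have norm at most one. Divide them into $q$ equal blocks. Independently draw one function from each block, and multiply it by a random sign and by $a=\sqrt{\mathcal E/q}$. The resulting sum belongs to $\mathcal K^p_\Psi$.

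Apply (8) to each frame coefficient of this sum. The hypothesis holds by Bessel's inequality:
$$\mathrm EU\le q\delta^da^2\sum_\ell\langle u_\ell,e_j\rangle^2\le\mathcal E\delta^d\le\varepsilon^2.$$
Summing over $j$ yields
$$48\,\mathcal R^*\ge q\delta^d\sum_\ell\mathcal R_e(au_\ell,\varepsilon)=\mathcal E\,\delta^d\sum_\ell\mathcal R_e(u_\ell,\sqrt{q/N}).$$
We have $u_\ell=h_\delta^{A,z+\delta A^{-1}\ell}$. By (4), the point $z+\delta A^{-1}\ell$ covers $[\frac14,\frac34]^d$ as $z$ varies. Averaging over $A$ and $z$ shows that the second term of (7) is $\lesssim\mathcal R^*/\mathcal E$.

Thus $\mathcal R^*\gtrsim\mathcal E\asymp\varepsilon^{2/(1+\kappa)}$. Consecutive values of $\varepsilon$ have bounded ratios, so (1) extends this bound to all small $\varepsilon$. ∎

**Remark 4.7.** If $\beta\ge2d\alpha$, the tail condition in Definition 4.5 already implies a $w\ell^p$ bound. The upper restriction on $\beta$ therefore excludes only the cases in which sparsity is automatic.

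## 5 Learning ability of the best bases

### 5.1 Frames with adjustable length

For each $\lambda=2,4,8,\dots$, choose a length $L=L_\lambda\in[\lambda^{-1/2},1]$ and put $w=1/(\lambda L)$. Let $\omega$ range over a maximal $w/8$-separated subset of the unit sphere. Let $M=M_{\lambda,\omega}$ multiply $\omega$ by $\lambda$ and $\omega^\perp$ by $1/L$.

Take a partition of unity $\chi_1^2+\sum\chi_{\lambda,\omega}^2=1$, with $\chi_1$ supported in $|\xi|\le2$ and $\chi_{\lambda,\omega}$ supported in
$$\lambda/2\le|\xi|\le2\lambda,\qquad\big|\xi/|\xi|-\omega\big|\le w/2 .$$
We build it from fixed bump functions of Gevrey order two in the variables $|\xi|/\lambda$ and $(\xi/|\xi|-\omega)/w$, normalizing the radial and angular factors separately. After the substitution $\xi=M\eta$, these variables are analytic in $\eta$, with uniform bounds on the support. Hence the profile $a$ defined by $\mathcal Fa=\chi_{\lambda,\omega}\circ M$ satisfies, uniformly,
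$$|a(y)|\lesssim e^{-c\sqrt{|y|}},\qquad\operatorname{supp}\mathcal Fa\subset\{\eta:\tfrac18\le\eta\cdot\omega\le3,\ |\eta_\perp|\le2\}. \tag{9}$$
Here $\eta_\perp$ is the component orthogonal to $\omega$, and the inclusion holds with a fixed margin. Define
$$\gamma_{\lambda,\omega,z}(x)=8^{-d/2}(\det M)^{1/2}a(Mx-z),\qquad z\in\tfrac18\mathbb Z^d .$$
For the lowest scale $\lambda=1$, use $\chi_1$ with $M=I$ and $L=w=1$.

Fourier series on $M[-4,4]^d$ show that these functions form a complex Parseval frame of $L^2(\mathbb R^d)$. Their real and imaginary parts, restricted to $\Omega$, form a Parseval frame $\gamma$ of $L^2(\Omega)$.

The next lemma is proved in Section A.4. In its statement, $j$ ranges over $0,\dots,d-1$, and $s=(s_1,\dots,s_j)$ ranges over tuples of powers of two in $[w,1]$. For a sufficiently large constant $K$, put
$$T=\prod_{i=1}^j\frac{s_i}w,\qquad N_{j,s}=TL^{j+1-d},\qquad S_{j,s}=\frac{KL^{(d-1)/2}}{\lambda^{1/2}\,T}.$$

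**Lemma 5.1.** *Let $f\in\mathcal I^0_\Phi$ or $f=1_\Omega$. For every scale $\lambda$ and every $t>0$,*
$$\#\{(\omega,z):|\langle f,\gamma_{\lambda,\omega,z}\rangle|>t\}\lesssim\sum_{j,s:\ S_{j,s}\ge t}N_{j,s}\big(1+\log(S_{j,s}/t)\big)^{2d}.$$
*For $\lambda\ge2$, this remains true for arbitrary profiles, possibly depending on $z$, that satisfy (9) uniformly.*

We have $N_{j,s}S_{j,s}^2=K^2L^j/(\lambda T)$ and $\sum_s1/T\lesssim1$. Integrating the count against $2t\,dt$ gives
$$\sum_{\omega,z}|\langle f,\gamma_{\lambda,\omega,z}\rangle|^2\lesssim\lambda^{-1}. \tag{10}$$

### 5.2 One basis for all sample sizes

**Lemma 5.2.** *Let $p=1-1/d$ and $L=\lambda^{-1/(d+1)}$. The coefficients of $\mathcal I^0_\Phi$ in the frame $\gamma$ are bounded in $w\ell^p$. The same holds in some orthonormal basis of $L^2(\Omega)$.*

*Proof.* Here $w=L^d$, so
$$S_{j,s}=\frac{KL^{d(j+1)}}{s_1\cdots s_j},\qquad N_{j,s}S_{j,s}^p=K^p(s_1\cdots s_j)^{1/d}.$$
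By Lemma 5.1, the total number of coefficients exceeding $t$ is at most a constant times
$$t^{-p}\sum_{j,s}(s_1\cdots s_j)^{1/d}\sum_{\lambda:\ S_{j,s}\ge t}(t/S_{j,s})^p\big(1+\log(S_{j,s}/t)\big)^{2d}.$$
For fixed $j$ and $s$, the numbers $S_{j,s}$ form a geometric sequence as $\lambda$ varies, so the inner sum is $\mathrm O(1)$. The outer sum, taken over all dyadic $s_i\le1$, converges. This proves the first assertion. The passage to an orthonormal basis is given in Section A.5. ∎

Recall that $\mathcal I^p_e(C_1,C_2,\beta)$ consists of the sums $\sum_ia_ie_i$ with $\|a\|_{w\ell^p}\le C_1$ and $\sum_{i>k}a_i^2\le C_2k^{-\beta}$ for all $k\ge1$.

**Theorem 5.3.** *Let $0<p<2$. There exist an orthonormal basis $e$ and constants $C_1,C_2,\beta>0$ with*
$$\mathcal I^0_\Phi\subset\mathcal I^p_e(C_1,C_2,\beta)$$
*if and only if $p\ge1-1/d$.*

*Proof.* The inclusion implies $\mathcal R_e(\mathcal I^0_\Phi,n^{-1/2})\lesssim n^{-(1-p/2)}$. By (6), this forces $p\ge1-1/d$.

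Conversely, Lemma 5.2 gives the weak $\ell^p$ bound, and it remains to order the basis. For each integer $s\ge1$, the class has a $2^{-s}$-net of size $2^{\mathrm O(s)}$. Each point of the net is within $2^{-s}$ of the span of $2^{\mathrm O(s)}$ basis vectors. Hence there is an index set $J_s$ of size $2^{\mathrm O(s)}$ outside which every member of the class has energy at most $4^{1-s}$. Add the index $s$ to $J_s$, and list $J_1,J_2,\dots$ without repetition. In this order the tails decay polynomially. ∎

### 5.3 Bases depending on the sample size

**Theorem 5.4.** *For large $n$,*
$$n^{-r_d}\lesssim\inf_{\hat f:\,\mathrm{series}}\ \sup_{f\in\mathcal I^0_\Phi}R(\hat f,f)\lesssim n^{-r_d}(\log n)^{3d+2}.$$
*If $d$ is even, series estimators whose orthonormal sets all come from one fixed basis cannot attain this rate, even up to logarithmic factors.*

*Proof.* The lower bound and the last assertion follow from Lemma 2.3 and Corollary 4.4, since $r_d>(d+1)/(2d)$ for even $d$.

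For the upper bound, put $\varrho=n^{-r_d}$. We choose the lengths so that
$$\mathcal R_\gamma(\mathcal I^0_\Phi,n^{-1/2})\lesssim\varrho(\log n)^{3d},\qquad L^{1-d}\le n\varrho\quad\text{for }\lambda\le1/\varrho. \tag{11}$$
For odd $d$, the frame of Lemma 5.2 satisfies (11). For $d=2m$, take
$$L=\min\big\{1,\ \max\{\lambda^{-1/2},(\lambda^m\varrho)^{1/2}\}\big\}.$$

Consider a pair $(j,s)$ with $L^j/(\lambda T)\ge\varrho$. Since also $T\le(\lambda L)^j$, we have
$$N_{j,s}\le L^{2(j-m)+1}\min\{\lambda^j,(\lambda\varrho)^{-1}\}. \tag{12}$$
There are three ranges of scales.

- If $\lambda\le\varrho^{-1/(m+1)}$, then $L=\lambda^{-1/2}$, and (12) is at most $\lambda^{m-1/2}\le\varrho^{-(2m-1)/(2m+2)}$.
- If $\lambda\ge\varrho^{-1/m}$, then $L=1$, and (12) is at most $(\lambda\varrho)^{-1}\le\varrho^{-(m-1)/m}$.
- Between these ranges, (12) is at most $\lambda^{m-1}/L$ for $j<m$ and at most $L/(\lambda\varrho)$ for $j\ge m$. Both bounds equal $\lambda^{m/2-1}\varrho^{-1/2}$. This is monotone in $\lambda$ and agrees with the preceding two bounds at the endpoints.

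The larger of $(2m-1)/(2m+2)$ and $(m-1)/m$ equals $1/r_d-1$. Hence (12) is at most $n\varrho$. The case $j=0$ gives the second part of (11).

Every pair $(j,s)$ now satisfies $\min\{N_{j,s}/n,\ N_{j,s}S_{j,s}^2\}\lesssim\varrho$. By (2) and Lemma 5.1, each pair contributes $\mathrm O(\varrho(\log n)^{2d})$ to the ideal risk. There are $\mathrm O((\log n)^d)$ triples $(\lambda,j,s)$ with $\lambda\le1/\varrho$, and (10) controls the remaining scales. This proves (11).

Finally, let $J$ consist of the frame elements with $\lambda\le c/\varrho$ and $|z|\le n^2$. For small $c$, their squared sup norms are $\mathrm O(\lambda L^{1-d})\le n/100$. By (10) and the decay of the profiles, the omitted coefficients have energy $\mathrm O(\varrho)$. Lemma 2.4 completes the proof. ∎

**Remark 5.5.** The dependence on parity has a simple interpretation. At resolution $\delta$, a face of codimension $m$ carries energy $\delta^m$. The strongest conflict is between faces whose codimensions add up to $d+1$. For odd $d$ the two codimensions can be equal, so the conflict occurs at a single noise level. For even $d$ it involves two noise levels, and a basis tuned to one of them partly avoids it.

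### 5.4 Comparison with deep ReLU networks

Hayakawa and Suzuki (2020, Section 5) prove the following. Suppose the patterns or wavelets are bounded and can be approximated within $L^2$ error $\varepsilon$ by ReLU networks whose depth, width and number of nonzero weights are $\mathrm O(\log(1/\varepsilon))$, with weights of size $\mathrm O(1/\varepsilon)$. Then empirical risk minimization over suitable clipped networks has risk $\mathrm O(n^{-1}(\log n)^3)$ on $\mathcal I^0_\Phi$. On uniformly bounded subsets of $\mathcal K^p_\Psi$, it has risk $\mathrm O(n^{-2\alpha/(2\alpha+1)}(\log n)^3)$.

Polyhedral patterns satisfy this hypothesis. If $P=\bigcap_i\{\ell_i\le0\}$ for affine functions $\ell_i$, then
$$\Big(1-K\varepsilon^{-2}\sum_i(\ell_i(x))_+\Big)_+$$
approximates $1_P$ within $\varepsilon$ for a large constant $K$. The factor $\varepsilon^{-2}$ can be divided between two layers.

Theorem 5.4 therefore gives a polynomial advantage of deep learning for every polyhedral pattern. Theorem 4.6 does the same for every wavelet satisfying the hypothesis, because $1/(1+\kappa)<2\alpha/(2\alpha+1)$.

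## 6 Summary and discussion

### 6.1 Summary

The affine copies of a single polyhedral pattern form a finite-dimensional family, yet their best possible sparsity in an orthonormal basis is $p=1-1/d$. The exponent does not depend on the shape of the pattern. In dimension at least two, deep learning thus retains a polynomial advantage when its competitor may choose both a basis and arbitrary rules for the coefficients.

### 6.2 Discussion and future work

We have not determined the logarithmic factor in Theorem 5.4. We also do not claim that the exponent in Theorem 4.6 is sharp, since the exact rate may depend on the regularity of the wavelet.

The lower bounds on ideal risk hold for all Parseval frames. Their transfer to actual risk uses the orthogonality and moment condition of Definition 2.1. Procedures that select a representation from the data, such as wedgelets (Donoho, 1999), are not covered. It would be interesting to know how large a library of bases must be to reach the parametric rate.

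## A Proofs

### A.1 Proof of Lemma 2.3

Fix $f\in\mathcal G$ with $\|f\|_{L^\infty}\le F$, and put $\theta_j=\langle f,e_j\rangle$. Let the true function be $tf$, where $t$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. A coordinate not used by the estimator contributes $\theta_j^2\,\mathrm Et^2$ to the Bayes risk.

For a coordinate that is used, put
$$\bar\theta_j=\frac1n\sum_if(X_i)e_j(X_i),\qquad v_j=\frac1n\sum_ie_j(X_i)^2 .$$
Given the design and $t$, the variable $Z_j$ is Gaussian with mean $t\bar\theta_j$ and variance $\sigma^2v_j/n$. The van Trees inequality bounds the Bayes risk for $t$ below by the reciprocal of the sum of the prior and data Fisher informations (Gill and Levit, 1995). When $v_j>0$, the conditional Bayes risk for $t\theta_j$ is thus at least
$$\frac{\theta_j^2}{\pi^2+n\bar\theta_j^2/(\sigma^2v_j)} .$$

We have $\mathrm Ev_j=1$ and $\mathrm Ev_j^2\le2$, so the Paley–Zygmund inequality gives $\mathrm P(v_j\ge1/2)\ge1/8$. Markov's inequality gives $\bar\theta_j^2\le16(\theta_j^2+F^2/n)$ with probability at least $15/16$. Both events hold with probability at least $1/16$, and then the displayed bound is $\gtrsim\min\{\theta_j^2,1/n\}$. Sum over $j$. ∎

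### A.2 Proof of Lemma 2.4

We use a finite Naimark dilation (see Han and Larson, 2000). Let $P$ be the conditional expectation on a fine dyadic partition of $\Omega$. The Gram matrix $\Gamma$ of $(P\gamma_j)_{j\in J}$ satisfies $\Gamma\preceq I$. Choose distinct Rademacher functions $r_l$ of $x_1$, for $l\in J$, with $Pr_l=0$. The functions
$$e_j=P\gamma_j+\sum_{l\in J}\big((I-\Gamma)^{1/2}\big)_{jl}\,r_l$$
are orthonormal. Moreover, $|\langle f,e_j-\gamma_j\rangle|\le2\|f-Pf\|_{L^2}$. By compactness, a sufficiently fine partition makes this smaller than any prescribed negative power of $n$, uniformly on $\mathcal G$.

Khintchine's inequality gives
$$\|e_j\|_{L^k}\le(n/100)^{1/2-1/k}+\sqrt k\qquad(k\ge2).$$
Thus $\|e_j\|_{L^4}^4\le n$ for large $n$, and $\mathrm E|Y_1e_j(X_1)|^k\le k!\,K^kn^{(k-2)/2}$ for a constant $K$. With $\theta_j=\langle f,e_j\rangle$, Bernstein's inequality yields
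$$\mathrm P\big(|Z_j-\theta_j|>t/\sqrt n\big)\le2e^{-ct}\qquad(t\ge1).$$

Use hard thresholding at level $\tau=K'\log n/\sqrt n$. If $|Z_j-\theta_j|\le\tau/2$, the error in coordinate $j$ is at most $\frac32\min\{|\theta_j|,\tau\}$. In all cases it is at most $|Z_j-\theta_j|+\tau$. For large $K'$, the exceptional events therefore contribute $\mathrm O(1/n)$ in total.

The energy outside the span of the $e_j$ is $\|f\|^2-\sum_{j\in J}\theta_j^2$. This differs from $\sum_{j\notin J}\langle f,\gamma_j\rangle^2$ by $\mathrm O(1/n)$, and the lemma follows. ∎

### A.3 Proof of Lemma 4.2

Put $k=d-m$. Take a finite arrangement of hyperplanes, including the coordinate hyperplanes, such that $\varphi$ is constant on each cell. A *flat* is $\mathbb R^d$ or a nonempty intersection of these hyperplanes. Every flat of dimension greater than $k$ contains a $(k+1)$-flat, and every other flat lies in a $k$-flat.

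For each $(k+1)$-flat $E$, choose a vector $u_E$ parallel to $E$ but to no $k$-flat. Put $D_\delta=\prod_E\Delta_{\delta u_E}$.

*Support.* Consider the hyperplanes meeting the ball of radius $\delta(1+\sum_E|u_E|)$ about a point $x$. There are only finitely many subfamilies of hyperplanes, so for small $\delta$ these intersect in a flat at distance $\mathrm O(\delta)$ from $x$. If that flat contains a $(k+1)$-flat $E$, then $\varphi$ is invariant along $u_E$ inside the ball, and $D_\delta\varphi$ vanishes almost everywhere near $x$.

Thus $D_\delta\varphi$ is supported within $\mathrm O(\delta)$ of the $k$-flats. In particular, $g_{m,\delta}=\delta^{-m/2}D_\delta\varphi$ is bounded in $L^2$.

*Choice of a face.* Let $\varphi_x(y)=\lim_{t\downarrow0}\varphi(x+ty)$ be the tangent function at $x$. Its support is a finite union of full-dimensional polyhedral cones. We claim that there are a point $x_0$ and a $k$-dimensional subspace $V$ with the following properties: $\varphi_{x_0}$ is nonzero and $V$-invariant, and the convex hull of its support is $V+\Gamma$, where the cone $\Gamma\subset V^\perp$ contains no line.

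For $k=0$, take a vertex of the convex hull of the support of $\varphi$. To increase $k$ by one, choose $y\ne0$ on an extreme ray of $\Gamma$. This ray belongs to the support of $\varphi_{x_0}$. Replace $x_0$ by $x_0+ty$ for small $t>0$, and replace $V$ by $V+\mathbb Ry$. The new tangent function is nonzero and is supported in $V+\mathbb Ry+\Gamma$. Since the ray is extreme, the claim persists.

After a small move of $x_0$ along $V$, every hyperplane through $x_0$ contains $x_0+V$. Their intersection equals $x_0+V$, because $\varphi_{x_0}$ is invariant along it and $\Gamma$ contains no line. Hence $x_0+V$ is the only $k$-flat through $x_0$. We take $V_m=V$.

*Activity.* Let $\pi$ be the projection onto $V^\perp$. For $v\in V$ and $y\in V^\perp$ in a fixed small ball,
$$D_\delta\varphi(x_0+v+y)=b(y/\delta),\qquad b=\Big(\prod_E\Delta_{\pi u_E}\Big)\big(\varphi_{x_0}|_{V^\perp}\big).$$
The support bound shows that $b$ has compact support.

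We next show that $b\ne0$. Each $\pi u_E$ is nonzero. A nonzero function supported in a translate of $\Gamma$ has no nonzero period, and its differences are again supported in translates of $\Gamma$. Induction over the factors gives $b\neq0$. Hence $\mathcal Fb$ is a nonzero analytic function.

Given $\nu\in V^\perp$ and $r>0$, we can therefore choose a Schwartz function $b_0$ on $V^\perp$ with spectrum within $r/2$ of $\nu$ and $\langle b,b_0\rangle\ne0$. Let $a$ be a smooth function on $V$ with small support and integral one, taking $a=1$ if $k=0$. Define
$$t_\delta(x_0+v+y)=\delta^{-m/2}a(v)\,b_0(y/\delta).$$
Dominated convergence gives $\langle g_{m,\delta},t_\delta\rangle\to\langle b,b_0\rangle$. The norm of $t_\delta$ is constant, and its Fourier mass outside $\{|\delta\xi-\nu|<r\}$ tends to zero. Activity follows from the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Lemma 5.1

For $\lambda=1$, the assertion follows from the decay of the profile. Let $\lambda\ge2$. It suffices to treat $f=1_P$, where $P\subset\Omega$ is a full-dimensional convex polytope with a bounded number of facets.

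*Reduction to lower-dimensional faces.* For a face $F$, let $\pi_F$ be the projection onto its direction, and put $t_F=|\pi_F\omega|$. Suppose that $F=P$ or $t_F\ge32w$, and let $u=\pi_F\omega/t_F$. Then
$$Mu\cdot\eta=\lambda t_F\Big(\eta\cdot\omega+\frac w{t_F}\,u_\perp\cdot\eta\Big).$$
The expression in parentheses is at least $1/16$ on the set in (9). Divide $\mathcal Fa$ by $2\pi i$ times this expression, and call the resulting profile $a'$. After inserting a Gevrey cutoff, this division is convolution with a kernel of size $\mathrm O(e^{-c\sqrt{|y|}})$. Hence $a'$ again satisfies (9), with new uniform constants.

We have $a(Mx-z)=(\lambda t_F)^{-1}\partial_u[a'(Mx-z)]$. The divergence theorem within $F$ gives
$$\int_Fa(Mx-z)=\frac1{\lambda t_F}\sum_{G\text{ facet of }F}(u\cdot n_G)\int_Ga'(Mx-z),$$
where $n_G$ is the outer unit normal within $F$.

Iterate until a proper face with $t_F<32w$ is reached. This happens at the latest at a vertex. The coefficient becomes a sum over a bounded number of chains $P=F_d\supset\dots\supset F_k$.

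*Size of one term.* Fix a chain and put $j=d-1-k$. Group the directions for which this chain occurs according to the dyadic conditions $s_i\le t_{F_{k+i}}<2s_i$, for $1\le i\le j$. The integrations by parts produce a factor at most $\lambda^{-1}L^j/T$.

On the direction of $F_k$, the singular values of $M$ lie between $1/L$ and $33/L$. Thus the last integral is $\mathrm O(L^ke^{-c\sqrt{\operatorname{dist}(z,MF_k)}})$, and $MF_k$ is covered by $\mathrm O(L^{-k})$ unit balls. Including the factor $(\det M)^{1/2}=(\lambda L^{1-d})^{1/2}$, the term is bounded by a constant times
$$\lambda^{-1/2}L^{(d-1)/2}\,T^{-1}e^{-c\sqrt{\operatorname{dist}(z,MF_k)}}.$$

A coefficient exceeds $t$ only if one of its terms exceeds a fixed fraction of $t$. For large $K$, this requires $S_{j,s}\ge t$. For each $\omega$, it then happens for $\mathrm O(L^{-k}(1+\log(S_{j,s}/t))^{2d})$ values of $z$.

*Number of directions.* In orthonormal coordinates adapted to the chain, the directions in a group satisfy
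$$|\omega_i|\le32w\quad(i\le k),\qquad|\omega_{k+i}|\le2s_i\quad(i\le j).$$
Cover the sphere by the caps $\{\pm\omega_l\ge d^{-1/2}\}$. On each cap, deleting coordinate $l$ is bi-Lipschitz. For $l=d$, a volume count gives $\mathrm O(T)$ directions. For $l<d$, the cap meets the group only if the bound on $|\omega_l|$ is $\gtrsim1$. Coordinate $d$ can then take the place of coordinate $l$, and the same count holds.

Since $TL^{-k}=N_{j,s}$, summing over groups and chains proves the lemma. ∎

### A.5 Completion of the proof of Lemma 5.2

Let $X=w\ell^p$ with $p=1-1/d$, and let $\mathcal T:L^2(\Omega)\to\ell^2$ be the analysis isometry of $\gamma$. After adding zero vectors to the frame, we may assume that the range of $\mathcal T$ has infinite codimension. We modify $\mathcal T$ on directions almost orthogonal to $\mathcal I^0_\Phi$ to make it surjective.

*A basis for the complement of the range.* Every nonzero frame element is $1_\Omega\vartheta$ for some bounded band-limited function $\vartheta$. Multiplying $\gamma_{\lambda,\omega,z}$ by $\vartheta$ replaces its profile by $a(y)\vartheta(M^{-1}(y+z))$, and enlarges the spectrum by $\mathrm O(L)$. The new profiles therefore satisfy (9) at all but finitely many scales.

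Apply Lemma 5.1 to $1_\Omega$ with these profiles and sum as in Section 5.2. The exceptional scales contribute rapidly decreasing sequences. We obtain $\mathcal T\gamma_j\in X$ for every $j$.

Let $\mathbf e_j$ be the unit vectors of $\ell^2$. The vectors $(I-\mathcal T\mathcal T^*)\mathbf e_j=\mathbf e_j-\mathcal T\gamma_j$ lie in $X$ and span a dense subspace of the orthogonal complement of the range. The Gram–Schmidt procedure gives an orthonormal basis $(y_k)$ of that complement with each $y_k\in X$.

*Directions almost orthogonal to the class.* For any prescribed numbers $\epsilon_k>0$, we claim that there is an orthonormal sequence $(u_k)$ in $L^2(\Omega)$ with
$$\|\mathcal Tu_k\|_X\lesssim1,\qquad\sup_{f\in\mathcal I^0_\Phi}|\langle f,u_k\rangle|\le\epsilon_k. \tag{13}$$
Choose smooth cutoffs $\vartheta_k$ with disjoint supports inside $\Omega$, each equal to one near a point $x_k$. Fix a real Schwartz function $a_0$ of norm one, with spectrum in $\{1\le|\eta_1|\le2,\ |(\eta_2,\dots,\eta_d)|\le1\}$. With $M$ taken in the first coordinate direction, put
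$$b_\lambda=(\det M)^{1/2}a_0(M(\cdot-x_k)).$$

The spectrum of $b_\lambda$ meets only $\mathrm O(1)$ of the supports of the functions $\chi_{\lambda',\omega'}$. For these, $M_{\lambda',\omega'}M^{-1}$ and its inverse are bounded. Thus the frame coefficients of $b_\lambda$ on $\mathbb R^d$ decay rapidly away from $\mathrm O(1)$ indices, and they are uniformly bounded in $\ell^p$.

As $\lambda\to\infty$, the function $(1-\vartheta_k)b_\lambda$ tends to zero in the Schwartz space, so its coefficients tend to zero in $\ell^p$. Also $\|b_\lambda\|_{L^1}\to0$. Normalizing $\vartheta_kb_\lambda$ for a sufficiently large $\lambda=\lambda_k$ gives (13).

*The unitary map.* Let $U$ agree with $\mathcal T$ on the orthogonal complement of the $u_k$, and put
$$Uu_{2k}=\mathcal Tu_k,\qquad Uu_{2k-1}=y_k.$$
Then $U:L^2(\Omega)\to\ell^2$ is unitary, and
$$Uf=\mathcal Tf+\sum_k\langle f,u_k\rangle(Uu_k-\mathcal Tu_k).$$
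The quasi-triangle inequality gives $\|\sum_kv_k\|_X\le\sum_kK_p^k\|v_k\|_X$ for a constant $K_p$. The $y_k$ were fixed before the $u_k$, so we may choose the $\epsilon_k$ small enough that $Uf$ is bounded in $X$ uniformly over $\mathcal I^0_\Phi$. The required orthonormal basis is $e_j=U^*\mathbf e_j$. ∎
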